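\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Subexponential Lists Give Gaussian Error\\ in Heavy-Tailed List-Decodable Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean estimation in $\R^n$ when an $\alpha$-fraction of the input is sampled from a distribution with covariance at most $I$ and bounded $k$-th moments, and the rest is adversarial. Diakonikolas, Kane and Stewart showed that the optimal error is $\Theta(\alpha^{-1/k})$, provided that the length of the output list does not depend on $n$. We ask what longer lists can achieve.

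\medskip\noindent{\bf An Algorithm with Gaussian Error.}
Let $r(\alpha)\sim\sqrt{2\ln(1/\alpha)}$ be the mean of the top $\alpha$-fraction of a standard Gaussian. For every $k>2$ and $\eps>0$, we achieve error $r(\alpha)+\eps$ from $n^3$ samples, with list size and running time $\exp(n^{1-c})$, where $c=c(\alpha,\eps,k)>0$. The moment bound need not be certifiable.

\medskip\noindent{\bf A Sharp Threshold.}
Error $r(\alpha)-\eps$ requires lists of size $\exp(\Omega(n))$, even for subgaussian distributions. The optimal error of subexponential lists is therefore exactly $r(\alpha)$, for all $k>2$ alike. This is false for $k=2$.

\medskip
It follows that $O(n^{1-c})$ trusted samples suffice to output a single estimate with error $r(\alpha)+\eps$, and that the optimal error for lists of size $O(1/\alpha)$ is attainable in subexponential time. The main tool is a central limit theorem for posteriors: after a Gaussian observation carrying $n^{1-c}$ bits, a bounded random vector has nearly Gaussian projections along most data points.
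\end{abstract}

\section{Introduction}

\subsection{Background}

When most of a dataset is adversarial, no single estimate of the mean can be trusted, and one asks for a list of estimates instead~\cite{BBV08,CSV17}. We study this task for heavy-tailed distributions. For $k>2$, let $\mathcal D_{k,M}$ be the family of distributions on $\R^n$ whose mean $\mu$ satisfies
\[
\E\ip{v,X-\mu}^2\le1\quad\text{and}\quad \E|\ip{v,X-\mu}|^k\le M^k\qquad\text{for all unit vectors }v .
\]

\noindent\fbox{\parbox{0.97\textwidth}{{\bf Problem: List-Decodable Mean Estimation with Bounded Moments.}
Let $0<\alpha\le1/2$. The input is an \emph{$\alpha$-corrupted} multiset $T$ of $N$ points: $\lfloor\alpha N\rfloor$ inliers are drawn independently from an unknown $D\in\mathcal D_{k,M}$, and an adversary who has seen them supplies the others. The output is a list of vectors, and its \emph{error} is the Euclidean distance from the mean of $D$ to the list.}}

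\medskip
For even $k$, Diakonikolas, Kane and Stewart~\cite[Section 5.1]{DKS18} gave an exponential-time algorithm with list size $O(1/\alpha)$ and error $O(M\alpha^{-1/k})$. They also proved a lower bound of $\Omega_k(\alpha^{-1/k})$, which holds even if the first $k$ moments of $D$ are exactly Gaussian. For subgaussian $D$, in contrast, their error is $O(\sqrt{\log(1/\alpha)})$. Heavy tails thus appear to cost a polynomial factor in $1/\alpha$.

Their lower bound assumes that the list size depends on $\alpha$ alone. Its proof needs some such assumption, because the hard instance has only $n$ candidate means, one on each coordinate axis. At the other extreme, a list of size $\exp(O(n))$ achieves any constant error, since we can place a net around each rough estimate. This leaves a wide range of list sizes unexplained.

\begin{question}\label{qn}
Does the $\alpha^{-1/k}$ lower bound persist until the list is exponentially long in $n$? If not, what is the best error of a list of size $\exp(o(n))$, and can such a list be found in subexponential time?
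\end{question}

\subsection{Our Contributions}

We answer Question~\ref{qn} for every $k>2$, including the leading constant. Let $g\sim N(0,1)$, define $t_p$ by $\Pr[g\ge t_p]=p$, and put
\[
\cI(p)=\E[g\,\mathbf 1(g\ge t_p)],\qquad r(\alpha)=\cI(\alpha)/\alpha .
\]
Then $r(1/2)=\sqrt{2/\pi}$, and $r(\alpha)\sim\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$. Throughout, $\alpha,k,M,\eps,j$ are fixed and $n\to\infty$.

\begin{theorem}[Gaussian Error from Subexponential Lists]\label{thm:main}
Let $0<\alpha\le1/2$ and $k>2$, let $j\ge2$ be even, and set $c=(\min\{k,3\}-2)/(40j)$. There is an algorithm that takes an $\alpha$-corrupted set of $n^3$ samples from any $D\in\mathcal D_{k,M}$, runs in time $\exp(n^{1-c})$, and returns at most $\exp(n^{1-c})$ vectors. With probability $1-o(1)$, its error is at most
\begin{itemize}
\item[(i)] $r(\alpha)+\eps$, if $j$ is large enough in terms of $\alpha$ and $\eps$;
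\item[(ii)] $3\sqrt j\,\alpha^{-1/j}$, for every $j$.
\end{itemize}
\end{theorem}

The value $r(\alpha)$ is optimal, even with the help of $o(n)$ \emph{trusted} samples, that is, extra samples known to come from $D$.

\begin{theorem}[Lower Bounds]\label{thm:lb}
Let $0<\alpha\le 1/2$ and $0<\eps<1$. Consider any algorithm that receives an $\alpha$-corrupted set of any size together with $t\ge0$ trusted samples, and returns $L$ vectors. In each of the following settings, its worst-case success probability is at most $2L\alpha^{-t}e^{-\eps n/2}$.
\begin{itemize}
\item[(i)] The target error is $(1-\eps)r(\alpha)$, and $D\in\mathcal D_{k,3\sqrt k}$ for all $k>2$ simultaneously.
\item[(ii)] $\alpha=1/2$, the target error is $1-\eps$, and $D$ is only assumed to have covariance at most $I$.
\end{itemize}
\end{theorem}

Since $r(1/2)<1$, part (ii) shows that Theorem~\ref{thm:main}(i) fails for $k=2$. Theorem~\ref{thm:main} also has two consequences in which the output is short.

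\begin{corollary}[Semi-Verified Estimation]\label{cor:semi}
In the setting of Theorem~\ref{thm:main}(i), $O(n^{1-c}/\eps^2)$ trusted samples and time $\exp(O(n^{1-c}))$ suffice to output one vector with error at most $r(\alpha)+2\eps$, with probability $1-o(1)$.
\end{corollary}

\begin{corollary}[Short Lists in Subexponential Time]\label{cor:short}
For every $k>2$ there is $c_k>0$ such that, given $M$ and an $\alpha$-corrupted set of $n^3$ samples from $D\in\mathcal D_{k,M}$, one can compute in time $\exp(O(n^{1-c_k}))$ a list of at most $2/\alpha$ vectors with error $O_k((1+M)\alpha^{-1/k})$, with probability $1-o(1)$.
\end{corollary}

\paragraph{\em Discussion and Comparison to Prior Work.}
To our knowledge, no error below the order $\alpha^{-1/k}$ was known for $\mathcal D_{k,M}$ with lists of size $\exp(o(n))$, even with unlimited time. Theorem~\ref{thm:main}(ii) gives the error that $j$ bounded moments would give, although these moments may be infinite. Taking $j=2\lceil\ln(1/\alpha)\rceil$ yields error $O(\sqrt{\log(1/\alpha)})$ with $c=\Omega_k(1/\log(1/\alpha))$.

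The closest work is by Chen, Compton, Kane and Li~\cite{CCKL25}, who also trade list size for accuracy. For inliers distributed exactly as $N(\mu,I)$, they show that error $\eps$ takes a list of size $\exp(\Theta(\log^2(1/\alpha)/\eps^2))$. Their proof uses Gaussian isoperimetry for the inliers, and the lower bound of~\cite{DKS18} rules out such a dimension-free statement for $\mathcal D_{k,M}$. In our setting the inliers can be far from Gaussian. The Gaussian in $r(\alpha)$ describes the remaining uncertainty about the mean.

We have not optimized $c$, and we do not know the least list size that achieves error $r(\alpha)+\eps$. We also leave the threshold for $k=2$ undetermined.

\subsection{Related Work}

{\bf List-Decodable Estimation.} Charikar, Steinhardt and Valiant~\cite{CSV17} obtained error $\tilde O(\alpha^{-1/2})$ in polynomial time under bounded covariance, and introduced the semi-verified model. Better exponents are attainable in polynomial time for Gaussians~\cite{DKS18}, and when the moment bounds have sum-of-squares certificates~\cite{KSS18}. Without certificates, Hopkins and Tiegel~\cite{HT26} exploit higher moments in polynomial time, at the price of an error that grows polynomially with $n$. Hopkins and Li~\cite{HL19} give evidence from small-set expansion that uncertified moments are hard to exploit.

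\medskip\noindent{\bf Localization and Gaussian Projections.} Decomposing a measure by conditioning on a noisy Gaussian observation is Eldan's stochastic localization~\cite{Eld20}, in the form given by El Alaoui and Montanari~\cite{EM22}. The decay of the posterior covariance in Lemma~\ref{lem:regular}(i) is the standard estimate from that theory. Barak, Kothari and Steurer~\cite{BKS17} reweighted pseudo-distributions by polynomials of sublinear degree to obtain a subexponential algorithm, and we do the same. Classical results say that high-dimensional vectors have nearly Gaussian projections along \emph{Gaussian} or \emph{uniform} random directions~\cite{Sud78,DF84,Ree17}. In Proposition~\ref{prop:clt} the directions come from an arbitrary distribution with bounded moments, and localization compensates for the lack of symmetry.

\subsection{Overview of Techniques}

A rough estimate confines the mean to a ball of constant radius. Put an arbitrary prior on the subsets of $T$ that could be the inliers, and let $V$ be the mean of the random subset. Suppose we observe $Y=\sqrt s\,V+N(0,I)$. This observation carries $O(s)$ bits, so $\exp(O(s))$ random guesses can replace it. By minimax duality, it is enough to bound the error of the posterior mean $m(Y)$ for every prior.

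Let $\Sigma$ be the posterior covariance, and let $w_i$ indicate that the data point $x_i$ is an inlier. Since $V$ is the average of the inliers,
\[
\Tr\Sigma=\frac1{\alpha N}\sum_i\E\big[w_i\ip{x_i,V-m(Y)}\mid Y\big].
\]
Suppose that $\ip{x_i,V}$ is Gaussian given $Y$, and that $\E[w_i\mid Y]=\alpha$. Then the $i$-th term is at most $\cI(\alpha)(x_i^T\Sigma x_i)^{1/2}$. The covariance bound makes $x_i^T\Sigma x_i$ at most about $\Tr\Sigma$ on average. Hence $\Tr\Sigma\lesssim r(\alpha)\sqrt{\Tr\Sigma}$, which is the desired bound.

The main work is to justify the Gaussian assumption. Up to scaling, $\lambda\mapsto\ip{x,m(Y+\lambda x/\sqrt n)}$ is the derivative of the posterior cumulant generating function of $\ip{x,V}$. So we must show that this function is nearly affine. For most signal strengths, $m$ is close to a function whose second derivative has controlled Frobenius norm. A $3$-tensor of controlled Frobenius norm cannot be large on $x^{\otimes3}$ for most inliers $x$. This last fact is the only use of the assumption $k>2$.

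It is also expressed by $N$ linear inequalities in $w$, which is why no certificate is needed. To obtain an algorithm, we carry out the argument for pseudo-distributions of degree $O(s)$, with the Gaussian likelihood replaced by a polynomial.

\subsection{Organization}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, Section~\ref{sec:apps} the corollaries, and Section~\ref{sec:lb} the lower bounds. Two one-dimensional lemmas and a remark on numerical precision are in the appendix.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{Notation and Basic Facts}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. Both the measure $N(0,I)$ and its density are denoted by $\gamma$. We write $\xi_n=O_P(a_n)$ if $\xi_n/a_n$ is tight, and $\xi_n=o_P(1)$ if $\xi_n\to0$ in probability. Running times omit a polynomial factor in the bit length of the input.

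The Ornstein--Uhlenbeck semigroup is $P_uf(y)=\E_{G\sim\gamma}f(e^{-u}y+\sqrt{1-e^{-2u}}\,G)$. For $f:\R^n\to\R^n$ with $|f|\le R$, two integrations by parts give
\[
\nabla^2P_\delta f(y)=(e^{2\delta}-1)^{-1}\,\E\big[f(e^{-\delta}y+\sqrt{1-e^{-2\delta}}\,G)\otimes(GG^T-I)\big].
\]
By Bessel's inequality the expectation has Frobenius norm at most $\sqrt2R$. Therefore
\begin{equation}\label{eq:hess}
\|\nabla^2P_\delta f(y)\|_F\le R/\delta\qquad\text{for all }y .
\end{equation}

\begin{fact}[\cite{CSV17}]\label{fact:csv}
Given an $\alpha$-corrupted set of $n^3$ samples from a distribution with covariance at most $I$, one can compute in polynomial time a list of $O(1/\alpha)$ vectors whose error is at most $R_0(\alpha)=\tilde O(\alpha^{-1/2})$ with probability $1-o(1)$.
\end{fact}

The next two lemmas are proved in Appendix~\ref{app:1d}.

\begin{lemma}\label{lem:mgf}
For each $j\ge2$ there are $C,\delta_0>0$ with the following property. Let $W$ be a bounded real random variable with variance $v\le1$. Suppose that $|\ln\E e^{\lambda W}-a\lambda-b\lambda^2/2|\le\delta\le\delta_0$ for some $a,b\in\R$ and all $|\lambda|\le1$. Then $|\E(W-\E W)^l-v^{l/2}\E g^l|\le C\sqrt\delta$ for all $l\le j$.
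\end{lemma}

\begin{lemma}\label{lem:jensen}
If $p_1,\dots,p_N\in[0,1]$ have average $\beta\in(0,1/2]$, then $\frac1N\sum_i\cI(p_i)^2/p_i\le\cI(\beta)^2/\beta$. Terms with $p_i=0$ are read as $0$.
\end{lemma}

\subsection{Pseudo-Expectations}
Consider constraints $C(w)\succeq0$, where each $C$ is a scalar or symmetric matrix polynomial on an affine space. A \emph{pseudo-expectation} of a given even degree is a linear functional $\pE$ on polynomials up to that degree such that $\pE1=1$, $\pE q^2\ge0$, and $\pE[q^TCq]\ge0$. Here $q$ ranges over all polynomials, or vectors of polynomials, that the degree allows. Evaluation at a solution is an example.

Pseudo-expectations form the feasible set of a semidefinite program, and they satisfy the Cauchy--Schwarz inequality. If $\ell$ is a sum of squares with $\pE\ell>0$, then $f\mapsto\pE[\ell f]/\pE\ell$ is again a pseudo-expectation, with degree lower by $\deg\ell$. We use that nonnegative univariate polynomials are sums of squares, and also the solution of the truncated Hausdorff moment problem.

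\begin{fact}[see {\cite[Chapter 10]{Sch17}}]\label{fact:moment}
Let $\xi$ be a polynomial for which $\pE\xi^{2l}$ is defined. If $\pE[q(\xi)^2(\xi-a)(b-\xi)]\ge0$ for all univariate $q$ of degree less than $l$, then $\pE\xi,\dots,\pE\xi^{2l}$ are the moments of a probability measure on $[a,b]$.
\end{fact}

\section{The List-Decoding Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:main}. Since $\mathcal D_{k,M}\subseteq\mathcal D_{3,M}$ for $k\ge3$, we assume that $2<k\le3$, and we put $\kappa=(k-2)/3$.

\subsection{Feasible Weights}
Fix constants $\beta\in(0,1/2]$ and $R,\rho_0\ge1$, and let $\rho=\rho_0\sqrt n$. Let $x_1,\dots,x_N\in\R^n$ have norm at most $\rho$. For $w$ in the hyperplane $\sum_iw_i=\beta N$, write
\[
\E_w f(x)=\frac1{\beta N}\sum_iw_if(x_i),\qquad V=V(w)=\E_w x .
\]
We call $w$ \emph{feasible} if it satisfies the following constraints.
\begin{itemize}
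\item[(P1)] $w_i(1-w_i)\ge0$ for all $i$.
\item[(P2)] $|V|^2\le R^2$.
\item[(P3)] $\E_w[xx^T]\preceq I+VV^T$.
\item[(P4)] $\E_w|\ip{x_i,x}|^3\le n^{-\kappa}\rho^4$ for all $i$.
\end{itemize}
All pseudo-expectations below refer to this system. Each of $w_i$, $1-w_i$ and $1-w_i^2$ is a square plus a positive multiple of $w_i(1-w_i)$, so these three may also be used as constraints. In particular, the pseudo-expectation of every monomial lies in $[-1,1]$.

Given $\eta\in(0,1/10)$, we will take $\beta=(1-3\eta)\alpha$, $R=R_0(\alpha)+2$ and $\rho_0=2/\sqrt\eta$. To \emph{center $T$ at $\mu_0$} means to map each point $x$ to $(x-\mu_0)/(1+2\eta)$, and then to replace every point of norm greater than $\rho$ by $0$.

\begin{lemma}\label{lem:feasible}
Let $T$ be an $\alpha$-corrupted set of $N=n^3$ samples from $D\in\mathcal D_{k,M}$ with mean $\mu$. With probability $1-o(1)$, the following holds whenever $|\mu_0-\mu|\le R_0(\alpha)$. After centering $T$ at $\mu_0$, some $w^*$ satisfies (P1)--(P4) with slack $n^{-O(1)}$, and $|\mu_0+(1+2\eta)V(w^*)-\mu|\le2\sqrt\eta$.
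\end{lemma}
\begin{proof}
Let $D'$ be $D$ conditioned on $|X-\mu|\le\sqrt{n/\eta}$, an event of probability at least $1-\eta$. The mean of $D'$ is within $\sqrt{\eta/(1-\eta)}$ of $\mu$. Its second and $k$-th absolute moments about $\mu$ are at most $1/(1-\eta)$ and $2M^k$ in every direction. The set $S$ of inliers in this ball consists of independent samples from $D'$. With probability $1-o(1)$, we have $|S|\ge(1-2\eta)\alpha N$, and the mean of $S$ is within $o(1)$ of that of $D'$.

For a unit vector $v$ and $p\in\{2,k\}$, the function $|\ip{v,x-\mu}|^p$ on the ball is $O(n^{3/2})$, is $O(n^{3/2})$-Lipschitz in $v$, and has mean $O(1)$. By Bernstein's inequality, its average over $S$ exceeds its mean by $\eta/2$ with probability $\exp(-\Omega(n^{3/2}))$. An $n^{-2}$-net of the sphere has $\exp(O(n\log n))$ points. So with probability $1-o(1)$, the two moments of $S$ about $\mu$ are at most $1+2\eta$ and $2M^k+1$ in all directions.

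Centering replaces no point of $S$ by $0$ when $n$ is large. Let $w$ equal $\beta N/|S|\le1-\eta$ on $S$ and $0$ elsewhere. Then $|V|\le R-1$, and the weighted covariance is at most $I/(1+2\eta)$. Moreover,
\[
\E_w|\ip{x_i,x}|^3\le\rho^{2(3-k)}\,\E_w|\ip{x_i,x}|^k=O(\rho^{6-k})=o(n^{-\kappa}\rho^4).
\]
Thus (P2)--(P4) hold with constant slack. Take $w^*=(1-n^{-5})w+n^{-5}(\beta,\dots,\beta)$, which also has slack in (P1).
\end{proof}

\subsection{Main Proposition and Proof of Theorem~\ref{thm:main}}

Let $c=3\kappa/(40j)$, as in the theorem. Put $s=n^{1-2c}$, and let $d$ be the least even integer with $d\ge10^5sR^2$. The truncated exponential $e_d(a)=\sum_{i\le d}a^i/i!$ has a positive minimum on $\R$. For $y\in\R^n$ and $u\ge0$, define the following polynomials in $w$:
\[
A_y=\sqrt s\ip{y,V}-s|V|^2/2,\qquad \ell_{u,y}=\E_{G\sim\gamma}\,e_d\big(A_{e^{-u}y+\sqrt{1-e^{-2u}}G}\big).
\]
Thus $\ell_{u,\cdot}=P_u\ell_{0,\cdot}$. Each $\ell_{u,y}$ is a sum of squares of degree at most $2d$, and its coefficients can be computed from Gaussian moments. It stands in for the likelihood ratio of $N(e^{-u}\sqrt s\,V,I)$ to $\gamma$ at the point $y$. For a pseudo-expectation $\pE$ of degree $10d$, let
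\[
\mathrm{Risk}(\pE)=\int_0^1\!\!\int\ \min_{|m|\le R}\pE\big[\ell_{u,y}|V-m|^2\big]\,d\gamma(y)\,du .
\]

\begin{proposition}[Risk Bound]\label{prop:main}
The following bounds hold uniformly over the points $x_i$ and all $\pE$ of degree $10d$.
\begin{itemize}
\item[(i)] $\mathrm{Risk}(\pE)\le(r(\beta)+\eps)^2+o(1)$, if $j$ is large enough in terms of $\beta$, $R$ and $\eps$.
\item[(ii)] $\mathrm{Risk}(\pE)\le4j\beta^{-2/j}+o(1)$, for every even $j\ge2$.
\end{itemize}
\end{proposition}

We first deduce the theorem, and prove the proposition in the remaining subsections.

\begin{proof}[Proof of Theorem~\ref{thm:main} given Proposition~\ref{prop:main}]
Let $L=n^{Cd}$ for a large constant $C$. The algorithm is as follows.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm} {\tt Long-List-Decode}\\
Input: a multiset $T$ of $n^3$ points, and parameters $\alpha,k,j,\eta$.
\begin{enumerate}
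\item Compute the list of rough estimates from Fact~\ref{fact:csv}.
\item Draw $u_1,\dots,u_L$ uniformly from $[0,1]$ and $y_1,\dots,y_L$ from $\gamma$, all independently.
\item For each rough estimate $\mu_0$, center $T$ at $\mu_0$ and solve, to additive accuracy $1/n$,
\[
\min_{|m_1|,\dots,|m_L|\le R}\ \ \max_{\pE\text{ of degree }10d}\ \ \frac1L\sum_{l=1}^L\pE\big[\ell_{u_l,y_l}|V-m_l|^2\big].
\]
\item Return all the resulting vectors $\mu_0+(1+2\eta)m_l$.
\end{enumerate}}}

\medskip
Step 3 minimizes a convex function that is evaluated by a semidefinite program of size $n^{O(d)}$. When $|\mu_0-\mu|\le R_0(\alpha)$, the slack in Lemma~\ref{lem:feasible} lets the ellipsoid method solve it in time $n^{O(d)}$; see Appendix~\ref{app:num}. We abandon any run that fails or takes longer. The time and the list size are therefore $n^{O(d)}=\exp(O(n^{1-2c}\log n))\le\exp(n^{1-c})$.

Fix such a $\mu_0$ and the corresponding $w^*$. The objective is convex in $(m_l)$ and linear in $\pE$. By the minimax theorem, the value of the program is
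\[
\max_{\pE}\frac1L\sum_lJ(\pE;u_l,y_l),\qquad\text{where }J(\pE;u,y)=\min_{|m|\le R}\pE\big[\ell_{u,y}|V-m|^2\big].
\]
Identify $\pE$ with its vector of moments in $[-1,1]^Q$, where $Q=n^{O(d)}$. The coefficients of $\ell_{u,y}|V-m|^2$ have $\ell_1$-norm at most $B(y)=n^{O(d)}(1+|y|)^d$. So $J$ is bounded by $B(y)$ and is $B(y)$-Lipschitz in $\pE$ for the $\ell_\infty$-norm. Symmetrization and Dudley's entropy bound give
\[
\E\sup_{\pE}\Big|\frac1L\sum_lJ(\pE;u_l,y_l)-\mathrm{Risk}(\pE)\Big|=O\Big(\sqrt{Q\,\E_\gamma [B^2]/L}\Big)=o(1)
\]
when $C$ is large. Hence the value is at most $\sup_{\pE}\mathrm{Risk}(\pE)+o_P(1)$.

By Lemma~\ref{lem:likelihood}(i) below and Chebyshev's inequality, the nonnegative numbers $\ell_{u_l,y_l}(w^*)$ have average $1+o_P(1)$. Evaluation at $w^*$ is one of the pseudo-expectations in the program, so
\[
\min_l|V(w^*)-m_l|^2\le\sup_{\pE}\mathrm{Risk}(\pE)+o_P(1).
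\]
The error of the output is thus at most $(1+2\eta)\sup\mathrm{Risk}^{1/2}+2\sqrt\eta+o_P(1)$. Both parts of the theorem follow by taking $\eta$ small. For (i), we use the continuity of $r$ and apply the proposition with $\eps/2$.
\end{proof}

\subsection{Polynomial Likelihoods}

It suffices to prove Proposition~\ref{prop:main} along an arbitrary sequence of instances $(x_1,\dots,x_N,\pE)$ with $n\to\infty$. We fix such a sequence. For a polynomial $f_y(w)$ whose coefficients depend on $y$, define the seminorm $\|f\|_*=(\int\pE f_y^2\,d\gamma(y))^{1/2}$. By Jensen's inequality, $P_u$ does not increase it.

The next lemma says that $\ell$ has the properties of a Gaussian likelihood ratio, up to negligible errors.

\begin{lemma}\label{lem:likelihood}
Fix $u\ge0$.
\begin{itemize}
\item[(i)] $\|\ell_{u,\cdot}\|_*\le e^{d/100}$ and $|\int\pE\ell_{u,y}\,d\gamma(y)-1|\le e^{-d}$.
\item[(ii)] $\nabla_y\ell_{u,y}=e^{-u}\sqrt s\,(\ell_{u,y}-D_y)V$ for some $D$ with $\|D\|_*\le e^{-d}$.
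\item[(iii)] Let $|h|\le1$ and $W=e^{-u}\sqrt s\ip{h,V}$. There are $D_1,\dots,D_d$ with $\sum_l\|D_l\|_*\le e^{-d}$ such that
\[
\ell_{u,y+\lambda h}=\ell_{u,y}\,e_d(\lambda W)+\sum_{l=1}^d\lambda^lD_{l,y}\qquad\text{for all }\lambda\in\R .
\]
\end{itemize}
\end{lemma}
\begin{proof}
For an actual vector $V$ with $|V|\le R$ and $y\sim\gamma$, the $L^{2i}$-norm of $A_y$ is at most
\[
\sqrt{2is}\,R+sR^2/2\le\max\{i,d\}/100 .
\]
Since $\E e^{A_y}=1$, it follows that $|\E e_d(A_y)-1|\le\sum_{i>d}(i/100)^i/i!\le e^{-d}$. Both $\E A_y^{2i}$ and $\E e_d(A_y)$ are univariate polynomials in $|V|^2$. Fact~\ref{fact:moment}, with $\xi=|V|^2$ on $[0,R^2]$, transfers these bounds to $\pE$. In particular, $\|A^i\|_*\le(d/100)^i$ for $i\le d$. This gives (i), because $P_u$ preserves $\gamma$.

For (ii), we have $e_d'(a)=e_d(a)-a^d/d!$. So $D=P_u(A^d/d!)$, and $\|D\|_*\le(e/100)^d$.

For (iii), shifting $y$ by $\lambda h$ adds $\lambda W$ to the argument of $e_d$, and
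\[
e_d(A+\lambda W)-e_d(A)e_d(\lambda W)=-\sum_{i,l\le d,\ i+l>d}\lambda^l\frac{A^iW^l}{i!\,l!}.
\]
The polynomial $s|V|^2-W^2$ is a sum of squares. By (P2), multiplication by $W$ therefore increases $\|\cdot\|_*$ by a factor of at most $\sqrt sR\le d/100$. The seminorms of the terms sum to at most $\sum_{i>d}(d/50)^i/i!\le e^{-d}$. Now apply $P_u$.
\end{proof}

We define the \emph{posterior} at $(u,y)$, together with its mean and covariance, by
\[
Z_u(y)=\pE\ell_{u,y},\qquad\pE_{u,y}f=\frac{\pE[\ell_{u,y}f]}{Z_u(y)},\qquad m_u(y)=\pE_{u,y}V,\qquad\Sigma_u(y)=\pE_{u,y}VV^T-m_u(y)m_u(y)^T.
\]
The posterior is a pseudo-expectation of degree $8d$. Hence $|m_u|\le R$, $\Sigma_u\succeq0$ and $\Tr\Sigma_u\le R^2$.

The mass $\bar Z=\int Z_u\,d\gamma$ does not depend on $u$, and $|\bar Z-1|\le e^{-d}$. From now on, $(u,Y)$ is a random pair with density $Z_u(y)\gamma(y)/\bar Z$ on $[0,1]\times\R^n$. This is an actual probability distribution, and
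\begin{equation}\label{eq:risk}
\mathrm{Risk}(\pE)=\bar Z\cdot\E\Tr\Sigma_u(Y).
\end{equation}
The errors in Lemma~\ref{lem:likelihood} remain small after division by $Z_u(Y)$, since for any $f$
\begin{equation}\label{eq:err}
\E\Big[(\pE f_Y^2)^{1/2}/Z_u(Y)\ \Big|\ u\Big]\le\|f\|_*/\bar Z .
\end{equation}

\subsection{Regularity of the Posterior Mean}

\begin{lemma}\label{lem:regular}
The following hold.
\begin{itemize}
\item[(i)] $\E\|\Sigma_u(Y)\|_{op}=o(1)$.
\item[(ii)] For $0<\delta\le1$, the function $F_u=P_\delta m_{u+\delta}$ satisfies $\E|m_u(Y)-F_u(Y)|^2\le\delta R^2$, and $\|\nabla^2F_u\|_F\le R/\delta$ everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H(u)=\bar Z^{-1}\int Z_u|m_u|^2\,d\gamma\in[0,R^2]$. Both $Z_u$ and $Z_um_u$ are polynomials in $y$ that evolve by the semigroup, whose generator is $\mathcal L=\Delta-y\cdot\nabla$. Also, $Z_u\ge\min e_d>0$, so all the functions below have polynomial growth. The chain rule gives $(\partial_u-\mathcal L)(Z_u|m_u|^2)=-2Z_u\|\nabla m_u\|_F^2$. Integrating, we get
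\[
\E\|\nabla m_u(Y)\|_F^2=(H(0)-H(1))/2\le R^2 .
\]
By Lemma~\ref{lem:likelihood}(ii),
\[
\nabla m_u(y)=e^{-u}\sqrt s\,\Big(\Sigma_u(y)-\pE\big[(V-m_u(y))V^TD_y\big]/Z_u(y)\Big).
\]
By Cauchy--Schwarz and (P2), the subtracted matrix has operator norm at most $2R^2(\pE D_y^2)^{1/2}/Z_u(y)$. Using \eqref{eq:err}, we obtain $\E\|\Sigma_u(Y)\|_{op}=O(s^{-1/2}+e^{-d})$. This proves (i).

For (ii), let $y,y'$ be standard Gaussian vectors with correlation $e^{-\delta}$. Given $y'$, the expectations of $Z_u(y)$ and $Z_u(y)m_u(y)$ are $Z_{u+\delta}(y')$ and $Z_{u+\delta}(y')m_{u+\delta}(y')$. Expanding the square therefore yields
\[
\bar Z^{-1}\,\E_{y,y'}\big[Z_u(y)\,|m_u(y)-m_{u+\delta}(y')|^2\big]=H(u)-H(u+\delta).
\]
Since $F_u(y)=\E[m_{u+\delta}(y')\mid y]$, Jensen's inequality gives
\[
\E|m_u(Y)-F_u(Y)|^2\le\int_0^1\big(H(u)-H(u+\delta)\big)\,du\le\delta R^2 .
\]
The bound on $\nabla^2F_u$ is \eqref{eq:hess}.
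\end{proof}

\subsection{A Central Limit Theorem for the Posterior}

Let $p_i=\pE_{u,Y}w_i\in[0,1]$ and $\pi_i=\E p_i/(\beta N)$. Since $\sum_ip_i=\beta N$, the vector $\pi$ is a probability distribution. Draw an index $i\sim\pi$ \emph{independently} of $(u,Y)$, and let $X=x_i$. Every posterior satisfies (P2)--(P4), so
\begin{equation}\label{eq:X}
\E XX^T\preceq(1+R^2)I,\qquad\max_l\E|\ip{x_l,X}|^3\le n^{-\kappa}\rho^4 .
\end{equation}

\begin{proposition}\label{prop:clt}
For every $l\le j$,
\[
\pE_{u,Y}\ip{X,V-m_u(Y)}^l=\big(X^T\Sigma_u(Y)X\big)^{l/2}\,\E g^l+o_P(1).
\]
\end{proposition}
\begin{proof}
Put $h=X/\rho$, $\sigma=e^u\rho/\sqrt s=\Theta(n^c)$ and $W=\ip{X,V}/\sigma$. This is the polynomial $W$ of Lemma~\ref{lem:likelihood}(iii). By Fact~\ref{fact:moment}, some probability measure $\nu$ on $[-\sqrt sR,\sqrt sR]$ has the same first $d+2$ moments as $W$ has under $\pE_{u,Y}$. Let $K(\lambda)=\ln\int e^{\lambda\omega}d\nu(\omega)$. We will show that $K$ is nearly quadratic on $[-1,1]$.

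\medskip\noindent\emph{Step 1: moving $Y$ along $h$ tilts $\nu$.}
Apply $\pE$ to the identity of Lemma~\ref{lem:likelihood}(iii), and to the same identity multiplied by $W$, and divide by $Z_u(Y)$. On the support of $\nu$, we have $|e_d(\lambda\omega)-e^{\lambda\omega}|\le e^{-d}$ for $|\lambda|\le1$. By Cauchy--Schwarz and \eqref{eq:err}, uniformly in $|\lambda|\le1$,
\begin{align*}
\frac{Z_u(Y+\lambda h)}{Z_u(Y)}&=e^{K(\lambda)}+O_P(e^{-d}),\\
\frac{Z_u(Y+\lambda h)}{Z_u(Y)}\cdot\frac{\ip{X,m_u(Y+\lambda h)}}{\sigma}&=K'(\lambda)e^{K(\lambda)}+O_P(\sqrt s\,e^{-d}).
\end{align*}
Both $|K|$ and $|K'|$ are at most $\sqrt sR\le d/100$ on $[-1,1]$. Dividing the two equations gives
\begin{equation}\label{eq:tilt}
\sup_{|\lambda|\le1}\big|K'(\lambda)-\ip{X,m_u(Y+\lambda h)}/\sigma\big|=O_P(e^{-d/2}).
\end{equation}

Let $q_u=Z_u\gamma/\bar Z$ be the density of $Y$ given $u$. We claim that
\begin{equation}\label{eq:ratio}
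\sup_{|\lambda|\le1}\ q_u(Y)/q_u(Y+\lambda h)=O_P(1).
\end{equation}
By Jensen's inequality, $K(\lambda)\ge-|\ip{X,m_u(Y)}|/\sigma$, and $\ip{X,m_u(Y)}=O_P(1)$ by \eqref{eq:X} and independence. This controls the ratio of the factors $Z_u$. The ratio of the factors $\gamma$ is at most $\exp(|\ip{Y,X}|/\rho+1/2)$. By Cauchy--Schwarz and Lemma~\ref{lem:likelihood}(i),
\[
\Pr[|Y|>2\sqrt n]\le e^{d/100}e^{-n/4}/\bar Z=o(1).
\]
So \eqref{eq:X} gives $\ip{Y,X}=O_P(\sqrt n)=O_P(\rho)$, which proves \eqref{eq:ratio}.

\medskip\noindent\emph{Step 2: the posterior mean is nearly affine along $h$.}
The matrix $\E[X^{\otimes3}(X^{\otimes3})^T]$ has the same nonzero eigenvalues as the $N\times N$ matrix with entries $\ip{x_l,x_{l'}}^3\pi_{l'}$. By \eqref{eq:X}, the absolute row sums of the latter are at most $n^{-\kappa}\rho^4$. Thus every fixed $3$-tensor $B$ satisfies
\[
\E\ip{B,X\otimes h\otimes h}^2\le n^{-\kappa}\|B\|_F^2 .
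\]
Take $F_u$ from Lemma~\ref{lem:regular} with $\delta=n^{-\kappa/3}$, and define
\[
f(y)=\big|\ip{X,m_u(y)-F_u(y)}\big|+\big|\ip{\nabla^2F_u(y),X\otimes h\otimes h}\big| .
\]
Since $X$ is independent of $(u,Y)$, we have $\E f(Y)=O(\sqrt\delta+n^{-\kappa/2}/\delta)=O(n^{-\kappa/6})$. Translation invariance of Lebesgue measure, applied for fixed $u$, $X$ and $\lambda$, gives
\[
\E\int_{-1}^1f(Y+\lambda h)\frac{q_u(Y+\lambda h)}{q_u(Y)}\,d\lambda=2\,\E f(Y).
\]
Together with \eqref{eq:ratio}, this shows that $\int_{-1}^1f(Y+\lambda h)\,d\lambda=O_P(n^{-\kappa/6})$.

The second term of $f(Y+\lambda h)$ is the absolute second derivative of $\lambda\mapsto\ip{X,F_u(Y+\lambda h)}$. So on $[-1,1]$ this function is uniformly within $O_P(n^{-\kappa/6})$ of its tangent at $0$. The first term of $f$ then shows that $\lambda\mapsto\ip{X,m_u(Y+\lambda h)}$ is within $O_P(n^{-\kappa/6})$ of the same affine function in $L^1[-1,1]$.

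\medskip\noindent\emph{Step 3: moments.}
Combine Step 2 with \eqref{eq:tilt}, and integrate from $K(0)=0$. There are random $a,b$ with
\[
\sup_{|\lambda|\le1}|K(\lambda)-a\lambda-b\lambda^2/2|=O_P(n^{-\kappa/6}).
\]
The variance of $\nu$ is $X^T\Sigma_u(Y)X/\sigma^2$, which is $o_P(1)$ by \eqref{eq:X}. By Lemma~\ref{lem:mgf}, the central moments of $\nu$ up to order $j$ are within $O_P(n^{-\kappa/12})$ of those of a Gaussian with the same variance. Multiplying by $\sigma^l$ leaves an error of $O_P(n^{cj-\kappa/12})$. This is $o_P(1)$, since $cj=3\kappa/40<\kappa/12$.
\end{proof}

\subsection{Putting Everything Together: Proof of Proposition~\ref{prop:main}}

We need to bound the correlation between a weight and a variable with nearly Gaussian moments.

\begin{lemma}\label{lem:tail}
Let $z$ be an affine function of $w$, and let $\pE'$ be a pseudo-expectation of degree at least $j+2$, where $j$ is even. Put $p=\pE'w_i$, and suppose that $|\pE'z^l-\E g^l|\le\zeta$ for all $l\le j$.
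\begin{itemize}
\item[(i)] For every $\theta>0$, if $j$ and $1/\zeta$ are large enough in terms of $\theta$, then $\pE'[w_iz]\le\cI(p)+\theta$.
\item[(ii)] If $\zeta\le1$, then $\pE'[w_iz]\le2\sqrt j\,p^{1-1/j}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\cI(p)=\inf_t\{tp+\E(g-t)_+\}$, and $\cI$ is continuous on $[0,1]$. By compactness, finitely many values of $t$ attain the infimum to within $\theta/4$ for all $p$. For each of them, approximate $\sqrt{(z-t)_+}$ and $\sqrt{(t-z)_+}$ in $L^4(N(0,1))$ by polynomials $q_1$ and $q_2$. This yields a polynomial identity $z-t=q_1^2-q_2^2+q_3$ with
\[
\E q_1(g)^2\le\E(g-t)_++\theta/4,\qquad\E q_3(g)^2\le(\theta/4)^2 .
\]
By (P1) and Cauchy--Schwarz, $\pE'[w_iz]\le tp+\pE'q_1(z)^2+(\pE'q_3(z)^2)^{1/2}$. For large $j$ and small $\zeta$, replacing $z$ by $g$ changes the right side by at most $\theta/4$.

(ii) For $t>0$, the polynomial $t+z^j/t^{j-1}-z$ is nonnegative, and hence a sum of squares. Also, $\pE'z^j\le(j-1)!!+1\le j^{j/2}$. So $\pE'[w_iz]\le tp+j^{j/2}/t^{j-1}$. Take $t=\sqrt j\,p^{-1/j}$, or let $t\to\infty$ if $p=0$.
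\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $\theta\in(0,1)$. For part (i), let $\Psi=\cI$ and take $j,\zeta$ as in Lemma~\ref{lem:tail}(i). For part (ii), let $\Psi(p)=2\sqrt j\,p^{1-1/j}$ and $\zeta=1$. In this proof, constants in $O(\cdot)$ depend only on $\beta$ and $R$.

Write $m=m_u(Y)$, $\Sigma=\Sigma_u(Y)$, $z_i=\ip{x_i,V-m}$ and $b_i=x_i^T\Sigma x_i$. Since $V=\E_wx$,
\begin{equation}\label{eq:trace}
\Tr\Sigma=\pE_{u,Y}\ip{V,V-m}=\frac1{\beta N}\sum_i\pE_{u,Y}[w_iz_i].
\end{equation}
Given $(u,Y)$, call an index $i$ \emph{good} if $\pE_{u,Y}[w_iz_i]\le\sqrt{b_i}\,\Psi(p_i)+\sqrt\theta$, and \emph{bad} otherwise. If $b_i\le\theta$, then $i$ is good by Cauchy--Schwarz. If $\theta\le b_i\le1/\theta$ and $z_i/\sqrt{b_i}$ satisfies the hypothesis of Lemma~\ref{lem:tail}, then $i$ is good as well. By \eqref{eq:X}, $\E\sum_i\pi_ib_i\le(1+R^2)R^2$. Markov's inequality and Proposition~\ref{prop:clt} therefore give
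\[
\sum_i\pi_i\Pr[i\text{ is bad}]=O(\theta)+o(1).
\]

\noindent\emph{Bad indices.} If $\pi_i=0$, then $p_i=0$ almost surely. For the other indices, $\E p_i^2\le\E p_i=\beta N\pi_i$. By Cauchy--Schwarz,
\[
\E\sum_{i\text{ bad}}\frac{p_i}{\beta N}\le\Big(\sum_i\pi_i\Pr[i\text{ is bad}]\Big)^{1/2}\Big(\sum_{i:\pi_i>0}\frac{\E p_i^2}{(\beta N)^2\pi_i}\Big)^{1/2}=O(\sqrt\theta)+o(1).
\]
By (P3) with the vector $V-m$, and then (P2), we have $\pE_{u,Y}\E_w\ip{x,V-m}^2\le(1+R^2)R^2$. Also, $\pE_{u,Y}[w_iz_i]\le(p_i\,\pE_{u,Y}[w_iz_i^2])^{1/2}$. Another application of Cauchy--Schwarz shows that the bad indices contribute $O(\theta^{1/4})+o(1)$ to the expectation of \eqref{eq:trace}.

\medskip\noindent\emph{Good indices.} These contribute at most
\[
\frac{\sqrt\theta}\beta+\Big(\frac1{\beta N}\sum_ip_ib_i\Big)^{1/2}\Big(\frac1{\beta N}\sum_i\frac{\Psi(p_i)^2}{p_i}\Big)^{1/2}.
\]
By (P3), the first average is $\Tr(\Sigma\,\pE_{u,Y}\E_w[xx^T])\le\Tr\Sigma+R^2\|\Sigma\|_{op}$. The second is at most $(\Psi(\beta)/\beta)^2$. For part (i) this is Lemma~\ref{lem:jensen}, and for part (ii) it is the concavity of $p^{1-2/j}$.

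Let $\tau=\E\Tr\Sigma$. Taking expectations in \eqref{eq:trace} and using Lemma~\ref{lem:regular}(i), we obtain
\[
\tau\le\frac{\Psi(\beta)}\beta\sqrt\tau+O(\theta^{1/4})+o(1).
\]
Hence $\sqrt\tau\le\Psi(\beta)/\beta+O(\theta^{1/8})+o(1)$. By \eqref{eq:risk}, part (i) follows on choosing $\theta$ small in terms of $\beta$, $R$ and $\eps$. In part (ii), $j$ does not depend on $\theta$, so we may let $\theta\to0$.
\end{proof}

\section{From Long Lists to Short Outputs}\label{sec:apps}

For distinct vectors $a,b$, let $v_{ab}=(b-a)/|b-a|$. Let $a^*$ be the vector closest to $\mu$ in the list from Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:semi}]
We use a median-of-means tournament, as in~\cite{LM19}. With $O(n^{1-c}/\eps^2)$ trusted samples and a union bound, we obtain estimates $\hat\mu_{ab}$ of $\ip{v_{ab},\mu}$ that are accurate to $\eps/4$ for all pairs in the list. Output any $a$ such that $\hat\mu_{ab}\le\ip{v_{ab},(a+b)/2}+\eps/4$ for all $b\neq a$. The vector $a^*$ qualifies. Any other qualifying $a$ satisfies
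\[
|a-\mu|^2-|a^*-\mu|^2=2\ip{a^*-a,\mu-(a+a^*)/2}\le\eps|a-a^*|\le\eps\big(|a-\mu|+|a^*-\mu|\big).
\]
So $|a-\mu|\le|a^*-\mu|+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
We restrict the packing argument of~\cite[Section 5.1]{DKS18} to the long list. Apply Theorem~\ref{thm:main}(ii) with $j=2\lceil k/2\rceil$, so that $|a^*-\mu|\le3\sqrt j\,\alpha^{-1/k}$. Put
\[
\beta=\lfloor\alpha N\rfloor/N,\qquad\Delta=3\sqrt j\,\alpha^{-1/k}+M(16/\alpha)^{1/k}.
\]
Write $T=\{x_1,\dots,x_N\}$. Keep a candidate $a$ if there is $w^a\in[0,1]^N$ with $\sum_iw^a_i=\beta N$ such that, for every other candidate $b$, the points with $|\ip{v_{ab},x_i-a}|>\Delta$ have total weight at most $\beta^2N/8$. This is a linear program. By Markov's inequality and the VC inequality for halfspaces, with probability $1-o(1)$ the indicator of the inliers is a solution for $a^*$.

Output a maximal set of kept candidates with pairwise distances greater than $2\Delta$. Its error is at most $3\Delta$. For two of its members $a$ and $b$, every data point is more than $\Delta$ from one of them along $v_{ab}$. Hence $\ip{w^a,w^b}\le\beta^2N/4$. If there are $l$ members, then
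\[
l^2\beta^2N\le\Big|\sum_aw^a\Big|^2\le l\beta N+l^2\beta^2N/4 .
\]
Therefore $l\le4/(3\beta)\le2/\alpha$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

As in~\cite{CSV17,DKS18}, we exhibit one distribution that has many explanations. Conditioning on a halfspace is also a familiar device in locally private mean estimation~\cite{AFT22}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $P$ be a distribution, and let $E_v$ be events of probability $\alpha$, indexed by a random unit vector $v$. Let $D_v$ be $P$ conditioned on $E_v$. The adversary draws $K\sim\mathrm{Bin}(N,\alpha)$ conditioned on $K\ge\lfloor\alpha N\rfloor$. It adds $K-\lfloor\alpha N\rfloor$ samples from $D_v$, and $N-K$ samples from $P$ conditioned on the complement of $E_v$.

The input is then distributed as $N$ samples from $P$, conditioned on an event of probability at least $1/2$, because a binomial has median at least the floor of its mean. So the joint law of the input and the trusted samples has density at most $2\alpha^{-t}$ with respect to a law that does not depend on $v$. It remains to show that a ball of the target radius contains the mean of $D_v$ with probability at most $e^{-\eps n/2}$ over $v$.

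In both cases below, the mean is $rv$ and the target radius is $(1-\eps)r$ for some $r>0$. If $|rv-z|\le(1-\eps)r$, then $z\ne0$ and $\ip{v,z/|z|}\ge\sqrt{1-(1-\eps)^2}\ge\sqrt\eps$. This has probability at most $e^{-\eps n/2}$ when $v$ is uniform on the unit sphere or on $\{\pm1/\sqrt n\}^n$.

(i) Let $P=\gamma$, let $v$ be uniform on the sphere, and let $E_v=\{x:\ip{v,x}\ge t_\alpha\}$. The mean of $D_v$ is $r(\alpha)v$. Since $t_\alpha\ge0$, the overshoot $\ip{v,X}-t_\alpha$ is stochastically dominated by $|g|$. So $\ip{v,X}$ has variance at most $1$ and centered $L^k$-norm at most $2\sqrt k$. The component of $X$ orthogonal to $v$ is an independent standard Gaussian. Hence $D_v\in\mathcal D_{k,3\sqrt k}$.

(ii) Let $P$ be uniform on the $2n$ points $\pm\sqrt n\,\mathbf e_i$, and let $v$ be uniform on $\{\pm1/\sqrt n\}^n$. Let $E_v=\{nv_i\mathbf e_i:1\le i\le n\}$. Then $D_v$ has mean $v$ and covariance $I-vv^T$.
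\end{proof}

\appendix
\section*{APPENDIX}

\section{Proofs of the One-Dimensional Lemmas}\label{app:1d}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Constants in this proof depend only on $j$. Translate $W$ so that $a=0$. Since $\E e^W\,\E e^{-W}\ge1$, we have $b\ge-2\delta$. After doubling $\delta$, we may assume that $b\ge0$. Let $\chi=\max\{1,\sqrt b\}$, $W'=W/\chi$ and $b'=b/\chi^2\in[0,1]$.

The entire function $f(\lambda)=\E e^{\lambda W'}-e^{b'\lambda^2/2}=\sum_lf_l\lambda^l$ is $O(\delta)$ on $[-1,1]$. It is $O(1)$ on the complex unit disc, because $|\E e^{\lambda W'}|\le\E e^{(\mathrm{Re}\,\lambda)W'}$. So all $f_l$ are $O(1)$. Let $\tau=\delta^{1/(2j)}$, which is at most $1/2$ for small $\delta_0$. Then $\sum_{l<2j}f_l\lambda^l$ is $O(\delta+\tau^{2j})=O(\delta)$ on $[-\tau,\tau]$. All norms on polynomials of degree less than $2j$ are equivalent, so $f_l\tau^l=O(\delta)$. Thus $f_l=O(\sqrt\delta)$ for $l\le j$.

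The first $j$ moments of $W'$, and hence its first $j$ central moments, are therefore within $O(\sqrt\delta)$ of those of $N(0,b')$. In particular $v/\chi^2=b'+O(\sqrt\delta)$, so we may replace $b'$ by $v/\chi^2$. If $\chi>1$, then $b'=1$, and $v\le1$ forces $\chi^2\le2$. Multiplying by $\chi^l$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
It suffices to show that $\psi(p)=\cI(p)^2/p$ lies below its tangent at $\beta$. From $\cI'(p)=t_p$ and $\cI''=-1/\cI$, we obtain
\[
\psi'(p)=2t_p\,r(p)-r(p)^2,\qquad\psi''(p)=\frac2p\Big((r(p)-t_p)^2-1\Big).
\]
The mean overshoot $r(p)-t_p$ is positive and increasing in $p$, tends to infinity as $p\to1$, and equals $\sqrt{2/\pi}<1$ at $p=1/2$. So for some $p_0\in(1/2,1)$, the function $\psi$ is concave on $[0,p_0]$ and convex on $[p_0,1]$. The tangent at $\beta$ thus dominates $\psi$ on $[0,p_0]$.

At $p=1$ the tangent takes the value $\psi(\beta)+(1-\beta)\psi'(\beta)$. The derivative of this value in $\beta$ is $(1-\beta)\psi''(\beta)\le0$, and the value is $0$ at $\beta=1/2$. So it is at least $0=\psi(1)$. The tangent dominates $\psi$ at both $p_0$ and $1$, and by convexity it does so on $[p_0,1]$.
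\end{proof}

\section{Solving the Convex Program}\label{app:num}

Eliminate $w_N$ using $\sum_iw_i=\beta N$, and describe a pseudo-expectation by its nonconstant moments. The pseudo-expectations then form a convex subset of a cube $[-1,1]^{n^{O(d)}}$, defined by linear matrix inequalities of size $n^{O(d)}$.

The constraints (P1)--(P4) have coefficients of size $n^{O(1)}$. By the slack in Lemma~\ref{lem:feasible}, the feasible weights contain a cube of side $n^{-O(1)}$. Take a polynomial of degree at most $10d$ with no constant term and a unit coefficient vector. By interpolation, it varies by at least $n^{-O(d)}$ on this cube. So the set of pseudo-expectations has width at least $n^{-O(d)}$ in every direction. By John's theorem, it contains a ball of radius $n^{-O(d)}$.

The ellipsoid method therefore evaluates the inner maximum in time $n^{O(d)}$ to any accuracy $n^{-O(d)}$. The outer problem minimizes an $n^{O(d)}$-Lipschitz convex function over a product of balls in dimension $nL$, so it also takes time $n^{O(d)}$. Rounding all real coefficients to $n^{O(d)}$ bits changes the objective by $o(1)$.

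\end{document}
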